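# Arc Duplication Is Almost Optimal: A Lower Bound for (0,1) Representations of Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer flow problem with capacities at most $U$ becomes a (0,1) flow problem when each arc is replaced by up to $U$ copies. We show that this translation is almost optimal. We construct transportation networks with $(\log U)^{O(1)}$ arcs for which every integral polytope $\{y\in[0,1]^N: Ay=a\}$ that maps affinely onto the flow polytope has $N\ge U^{1-o(1)}$. This covers all representations by (0,1) flows or assignments.

The bound follows from a result on fixed charges. On the same networks, every linear relaxation with $U^{O(1)}$ inequalities, chosen independently of the charges, has integrality gap at least $U^{1-o(1)}$. The big-M relaxation has gap at most $U$. Neither lower bound needs a complexity assumption.

## 1 Introduction

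Many algorithms of combinatorial optimization, among them the ranking procedure of Murty (1968), are designed for (0,1) variables. Hamacher and Hüsselmann (1993) use ranking to solve max-ordering (MO) problems, in which the largest of several linear objectives is minimized. For network flows they first consider the encoding

$$x_e=l_e+\sum_{t=1}^{u_e-l_e}y_e^t,\qquad y_e^t\in\{0,1\}, \tag{1.1}$$

where $l_e$ and $u_e$ are the bounds on arc $e$. They set it aside because one flow has many encodings. A second drawback is its pseudo-polynomial size. We ask whether a much smaller encoding exists if we may change the network completely and accept any number of encodings per flow.

Let $X$ be the set of integer flows in $G=(V,E)$. An **$(N,\Delta)$-representation** of $X$ consists of a polytope

$$P=\{y\in\mathbb R^N: Ay=a,\ 0\le y\le d\},\qquad d\in\{1,\dots,\Delta\}^N,$$

with integral vertices, and an affine map $\pi$ with $\pi(P)=\operatorname{conv}X$. The coefficients of $A$, $a$ and $\pi$ are arbitrary reals. The case $\Delta=1$ includes (0,1) flows, assignments and all (0,1) problems with totally unimodular equations.

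The *support vector* of a flow $x$ has entry 1 where $x_e>0$ and entry 0 elsewhere. A **relaxation with $N$ inequalities** is a set $R\subseteq\mathbb R^E$ that contains the support vectors of all $x\in X$ and is an affine image of a polyhedron given by $N$ inequalities and any number of equations.

**Example 1.1:** *The network $G_\kappa$*

For an even integer $\kappa$ put
$$L=\kappa-1,\qquad n=\kappa^{140},\qquad U=2^{L-1}.$$
The nodes form classes $V_0,\dots,V_L$ with $|V_0|=2n$, $|V_L|=n$ and $|V_k|=3n$ otherwise. Each node of $V_k$ has supply $(-2)^k$. Every node of $V_k$ is joined to every node of $V_{k+1}$ by an arc with bounds $0$ and $2^k$, directed from the even class to the odd class. This is a transportation network with largest capacity $U$ and with $|E|\le 9n^2\kappa=(\log U)^{O(1)}$.

Throughout, $\kappa$ is sufficiently large and logarithms have base 2. We have not tried to reduce the constants.

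**Theorem 1.2:**

*Every $(N,\Delta)$-representation of the integer flows in $G_\kappa$ satisfies $N\Delta\ge U^{1-26/\log\kappa}$.*

Splitting each arc into at most $\lceil U/\Delta\rceil$ parallel arcs gives $N\Delta\le2|E|U=U^{1+o(1)}$. The exponent is therefore optimal for every $\Delta\le U$.

**Theorem 1.3:**

*Let $R$ be a relaxation for $G_\kappa$ with $N$ inequalities. There is a set $F\subseteq E$ such that every flow uses an arc of $F$, but*
$$\inf_{\eta\in R}\ \sum_{e\in F}\eta_e\ \le\ \frac{7n\kappa\,\big((N+1)U\big)^{12/\log\kappa}}{U}.$$

**Application 1:** *Reductions to assignment problems*

A representation translates all linear objectives at once, and hence every linear MO problem on the network. By Theorem 1.2, such a translation from transportation to assignment problems needs $2^{\Omega(|V|^{1/141})}$ variables in the worst case.

**Application 2:** *Network design*

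Suppose each used arc incurs a nonnegative fixed charge. The big-M relaxation $x_e\le U\eta_e$ has gap at most $U$, because its optimum is attained at an integer flow. By Theorem 1.3, even $U^{O(1)}$ inequalities with arbitrary auxiliary variables leave a gap of $U^{1-o(1)}$ for some charges in $\{0,1\}$. In contrast, buying arcs in order of their charges until a flow exists is an $|E|$-approximation.

The theorems concern formulations and give no bound on running times. They do not cover representations by nonbipartite matchings or general matroid intersections, or translations tailored to a few given objectives.

Section 2 reviews earlier results and derives Theorem 1.2 from Theorem 1.3. Section 3 constructs a signed measure on cuts under which a flow crosses only $1/U$ cut arcs on average. Section 4 shows that this measure is almost nonnegative on rectangles. Section 5 proves Theorem 1.3.

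## 2 Earlier Results and Relation to Fixed Charges

Flow polytopes with large capacities can have plane projections with exponentially many vertices (Zadeh (1973), Ruhe (1988)). For paths in an acyclic network with $N$ arcs this number is $N^{O(\log N)}$ (Gusfield (1980)). These facts exclude small representations by paths. Hrubeš and Yehudayoff (2021) raised the corresponding question for assignments as an open problem, and our proof does not depend on its answer. Grochow (2017) excludes representations by assignments through extension complexity. That argument does not apply to a flow polytope, which has at most $2|E|$ facets. We know of no earlier superpolynomial bound for representing flows by assignments or (0,1) flows.

For knapsack covering, the two-node case of the fixed-charge problem, Bazzi et al. (2017) give relaxations of quasi-polynomial size and constant gap. Theorem 1.3 rules out an extension to general networks.

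The closest lower bound is that of Rothvoss (2017) on the nonnegative rank of the matrix $|M\cap\delta(S)|-1$, indexed by perfect matchings and odd sets. Braun and Pokutta (2015) replace the subtracted 1 by a smaller constant. We must subtract an exponentially small number, a regime which Hrubeš (2020) relates to monotone computation. In proof complexity, Göös et al. (2022) show that low-degree Sherali–Adams refutations can require exponential coefficients.

Our proof uses several known ideas.

- Signed measures as tests for relaxations appear in Chan et al. (2016). Ours is a version of the fractional knapsack functional of Grigoriev (2001).
- The decomposition of rectangles follows Göös et al. (2016) and Kothari et al. (2017). Their theorems concern products of independent gadgets, whereas we need random permutations.
- Hypercontractivity is applied to cuts and matchings by Gavinsky et al. (2008). Lemma 4.2 is an elementary substitute for the inequalities on the symmetric group of Filmus et al. (2024).

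The link between our two theorems is that integrality turns a representation into a strong relaxation.

**Lemma 2.1:**

*An $(N,\Delta)$-representation for $G_\kappa$ yields a relaxation $R$ with fewer than $6N|E|$ inequalities and the following property. If every flow uses an arc of $F$, then $\sum_{e\in F}\eta_e\ge1/(2N\Delta)$ for all $\eta\in R$.*

**Proof:**

Let $r_1,\dots,r_{2N}$ be the slacks of the bounds defining $P$. They take values in $[0,\Delta]$ and are integral at vertices. Since $\pi(y)_e\ge0$ on $P$, the equation $\pi(y)_e=0$ defines a face. Hence there is an index set $J_e$ such that, for $y\in P$,
$$\pi(y)_e=0\iff r_j(y)=0\ \text{ for all } j\in J_e .$$
Put
$$R=\{\eta\ge0:\ \text{some } y\in P \text{ has } r_j(y)\le\Delta\eta_e\text{ for all } e\in E,\ j\in J_e\}.$$
The support vector of $x\in X$ lies in $R$, as any $y\in P$ with $\pi(y)=x$ shows.

Let $J=\bigcup_{e\in F}J_e$. For each vertex $y$ of $P$ the flow $\pi(y)$ uses an arc of $F$, so $\sum_{j\in J}r_j(y)\ge1$. This inequality extends to all of $P$. Thus every $y\in P$ has $r_j(y)\ge1/(2N)$ for some $j\in J$, and the claim follows. □

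**Proof of Theorem 1.2:**

We may assume $N\le U$. Lemma 2.1 and Theorem 1.3 give
$$N\Delta\ \ge\ \frac{U}{14n\kappa\,(6|E|U^2)^{12/\log\kappa}}.$$
Both $14n\kappa$ and $(6|E|)^{12/\log\kappa}$ are at most $U^{1/\log\kappa}$. □

## 3 Flows, Cuts and a Signed Measure

A *star of level $k$* consists of two ordered leaves in $V_k$ and a center in $V_{k+1}$, together with the two arcs between leaves and center. Fix a partition of $V$ into $n$ stars of each level $0,\dots,L-1$. From now on, "star" means a member of this partition.

Let $\Gamma$ be the group of permutations of $V$ that preserve every class. For $\sigma\in\Gamma$, send $2^k$ units along both arcs of the image of each star of level $k$. This defines a flow $x^\sigma\in X$.

Put $D_0=2$ and $D_1=\dots=D_L=0$, and let
$$Y=\Big\{z\in\{\pm1\}^V:\ \sum_{v\in V_k}z_v=D_k\text{ for all }k\Big\}.$$
For $z\in Y$ the set $\{v:z_v=1\}$ contains half of every class and one further node of $V_0$. Its total supply is 1. Hence every flow uses an arc of the set $F_z$ of arcs leaving it.

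Let $\ell(z)$ count the star arcs $(v,w)$ with $z_v=1$ and $z_w=-1$. This is a polynomial of degree 2, and
$$|\operatorname{supp}(x^\sigma)\cap F_z|=\ell(z\circ\sigma)\le2n\kappa. \tag{3.1}$$

### Harmonic polynomials

Let $I$ be a possibly empty set of $i\le\kappa/3$ stars, and let $\alpha$ assign signs to their nodes. Denote by $V'$ the remaining nodes, by $Y_\alpha\subseteq\{\pm1\}^{V'}$ the completions of $\alpha$ in $Y$, and by $\Gamma_I$ the subgroup fixing all nodes of $I$.

Each class $V_k'=V_k\cap V'$ has between $n/2$ and $3n$ nodes. Its prescribed sum $D_k'$ satisfies $|D_k'|\le\kappa+2$. Revealing signs one at a time, and estimating central binomial coefficients, gives respectively
$$p_\alpha:=\frac{|Y_\alpha|}{|Y|}\ge27^{-i},\qquad \frac{|Y_\alpha|}{2^{|V'|}}\ge n^{-\kappa}\ge2^{-\kappa^2}. \tag{3.2}$$

Write $\chi_T=\prod_{v\in T}z_v$. For $\mathbf j=(j_0,\dots,j_L)$ let $H_{\mathbf j}$ consist of the polynomials $\sum_Tc(T)\chi_T$, with $T\subseteq V'$ and $|T\cap V_k'|=j_k$ for all $k$, which satisfy
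$$\sum_{v\in V_k'\setminus S}c(S\cup\{v\})=0\quad\text{for all } S\subseteq V' \text{ and all } k. \tag{3.3}$$
Sums of such polynomials are called *harmonic*. We write $|c|$ for the Euclidean norm of the coefficient vector. Inner products and norms of functions refer to the uniform probability measure. For a permutation $\tau$ put $g^\tau(z)=g(z\circ\tau^{-1})$.

We use the following standard facts (James (1978), Filmus and Mossel (2019)). Consider the sign vectors of length $m$ with exactly $m_+$ positive entries. The functions on this set form the orthogonal direct sum of the homogeneous harmonic spaces of degrees $j=0,\dots,\min(m_+,m-m_+)$. These are pairwise nonisomorphic, absolutely irreducible modules of the symmetric group, of dimensions $\binom mj-\binom m{j-1}$.

Taking tensor products, every function $g$ on $Y_\alpha$ has a unique orthogonal decomposition into components $g_{\mathbf j}\in H_{\mathbf j}$. Schur's orthogonality relations give
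$$\mathbb E_{\tau\in\Gamma_I}\langle f,g^\tau\rangle^2=\sum_{\mathbf j}\frac{\|f_{\mathbf j}\|^2\|g_{\mathbf j}\|^2}{\dim H_{\mathbf j}}. \tag{3.4}$$
Let $g_j$ be the sum of the components of total degree $j$.

**Lemma 3.1:** *Let $j\le4\kappa$.*

a) *If $\mathbf j$ has total degree $j$, then $\dim H_{\mathbf j}\ge\kappa^{138j}$.*

b) *The coefficient vector $c$ of $g_j$ satisfies $|c|^2\le2^j\|g_j\|^2$.*

c) *On $\{\pm1\}^{V'}$, every polynomial of degree at most $j$ is a harmonic polynomial of degree at most $j$ plus a linear combination of functions $\chi_S\cdot(\sum_{v\in V'_k}z_v-D_k')$ with $|S|<j$.*

**Proof:**

a) For $m\ge n/2$ and $1\le r\le4\kappa$ we have $\binom mr-\binom m{r-1}\ge(m/(2r))^r\ge\kappa^{138r}$. Multiply over the classes.

b) By Schur's lemma the two norms are proportional on each $H_{\mathbf j}$. Evaluate them on a product of $j$ factors $z_v-z_w$ over disjoint pairs, each inside a class. The squared coefficient norm is $2^j$. Given the signs of the earlier pairs, a pair has different signs with probability at least $1/4$. The squared function norm is therefore at least $4^j4^{-j}=1$.

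c) By (3.3), the harmonic coefficient vectors of degree $j$ form the orthogonal complement of those of the polynomials $\sum_{v\in V'_k\setminus S}\chi_{S\cup\{v\}}$ with $|S|=j-1$. On the cube, such a polynomial equals $\chi_S\cdot(\sum_{v\in V'_k}z_v-D_k')$ up to terms of lower degree. Use induction on $j$. □

### The signed measure

A star has eight sign patterns. Call a pattern *full* if all signs are $+1$, *empty* if all are $-1$, and *broken* if the leaves have $+1$ and the center has $-1$. Put
$$\delta_k=(-1)^k2^{-k-1},\qquad\varepsilon=\delta_{L-1}=\frac1{2U}.$$
We prescribe a fractional number $a_k(p)$ of stars of level $k$ with pattern $p$:

| Level | full | empty | broken | other |
|---|---|---|---|---|
| $k<L-1$ | $n/2+\delta_k$ | $n/2-\delta_k$ | $0$ | $0$ |
| $k=L-1$ | $n/2$ | $n/2-\varepsilon$ | $\varepsilon$ | $0$ |

Thus the extra node of $V_0$ is absorbed by half a star, and the discrepancy is halved at each further level.

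Now draw the patterns formally without replacement. Let $(a)_r=a(a-1)\cdots(a-r+1)$. Suppose an assignment $\alpha$ fixes $i_k$ stars of level $k$, of which $\alpha_k(p)$ have pattern $p$. For its indicator function put
$$\Psi(1_\alpha)=\prod_k\frac{\prod_p(a_k(p))_{\alpha_k(p)}}{(n)_{i_k}}. \tag{3.5}$$
Since $\sum_p(a_k(p)-\alpha_k(p))=n-i_k$, these values are consistent. They define a signed measure $\Psi$ of total mass 1 on $\{\pm1\}^V$. Define $\Psi_\alpha$ in the same way on the remaining stars, with the numbers $a_k(p)-\alpha_k(p)$. For functions $g$ of the remaining nodes,
$$\Psi(1_\alpha g)=\Psi(1_\alpha)\Psi_\alpha(g). \tag{3.6}$$

**Lemma 3.2:**

a) *$\Psi(\ell)=1/U$, and $\Psi\big(\chi_S\cdot(\sum_{v\in V_k}z_v-D_k)\big)=0$ for all $k$ and $|S|\le4\kappa$.*

b) *If $\alpha$ fixes $i\le\kappa/3$ stars, then $-\varepsilon2^i\le\Psi(1_\alpha)\le2^i$.*

c) *For such $\alpha$, let $T\subseteq V'$ have $1\le j\le4\kappa$ nodes. If $t_1$ stars meet $T$ in exactly one node, then $|\Psi_\alpha(\chi_T)|\le(4j)^jn^{-t_1/2}$.*

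**Proof:**

a) Let $\varphi$ be a function of patterns, and let $\Phi$ be its sum over the stars of level $k$. If $\alpha$ fixes fewer than $n$ stars, (3.6) gives
$$\Psi(1_\alpha\Phi)=\Psi(1_\alpha)\sum_pa_k(p)\varphi(p).$$
Full and empty stars contribute 0 to $\ell$. A broken star of the even level $L-1$ contributes 2. Hence $\Psi(\ell)=2\varepsilon$.

If $\varphi$ is the sign at one position, then $\sum_pa_k(p)\varphi(p)=2\delta_k$. The only exception is the center of level $L-1$, where the sum is 0. The class sums thus act as the constants $4\delta_0=2$ for $V_0$, $4\delta_k+2\delta_{k-1}=0$ for $0<k<L$, and $0$ for $V_L$. Expand $\chi_S$ into indicators.

b) The denominator of (3.5) is at least $(n/2)^i$. Each of the $i$ linear factors in the numerator has absolute value at most $n$. A negative value requires a broken star of level $L-1$, and then one factor equals $\varepsilon$.

c) Consider one level with $m$ remaining stars and numbers $a(p)$. Suppose $T$ meets $t$ of these stars, $t'$ of them in one node. Let $\varphi_1,\dots,\varphi_t$ be the corresponding factors of $\chi_T$. The contribution of this level is
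$$\frac1{(m)_t}\sum_{\rho\in S_t}\operatorname{sgn}(\rho)\prod_{C\text{ cycle of }\rho}\ \sum_pa(p)\prod_{r\in C}\varphi_r(p).$$
For nonnegative integers $a(p)$, the numerator is the inclusion–exclusion formula for a sum over $t$ distinct objects. Being a polynomial identity, it holds for real $a(p)$ as well.

Every inner sum has absolute value at most $2n$. For a fixed point of $\rho$ whose star is met in one node, it is at most $1+i\le\sqrt{2n}$, by the computation in a). Give weight $1/2$ to the stars met in one node and weight 1 to the others. Each cycle then contributes at most $2n$ raised to its total weight. The displayed expression is bounded by
$$t!\,(2n)^{t-t'/2}(n/2)^{-t}\le(4j)^tn^{-t'/2}.$$
Multiply over the levels. □

To sum such bounds, define a *shape* to be an ordered list of $t$ entries, each consisting of a level and a nonempty set of star positions. Choosing $t$ distinct remaining stars of these levels produces a set $T\subseteq V'$. There are at most $n^t$ such choices.

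The number of shapes with $j$ positions in total is at most $\sum_{t\le j}(7L)^t\le(8\kappa)^j$. If $t_1$ entries have a single position, then $j\ge t_1+2(t-t_1)$, that is,
$$t-t_1/2\le j/2. \tag{3.7}$$

**Lemma 3.3:**

*There is a function $\psi$ on $Y$, of degree at most $4\kappa$, with $\langle\psi,g\rangle=\Psi(g)$ for all polynomials $g$ of degree at most $4\kappa$. It satisfies $\|\psi_j\|\le\kappa^{37j}$ for all $j$, and hence $\|\psi\|\le2\kappa^{148\kappa}$.*

**Proof:**

Let $\psi$ represent $\Psi$ on the harmonic polynomials of degree at most $4\kappa$. By Lemmas 3.1 c) and 3.2 a), the identity extends to all polynomials of that degree.

We have $\psi_0=1$. For $j\ge1$, Lemma 3.2 c) and (3.7) give
$$\sum_{|T|=j}\Psi(\chi_T)^2\le(8\kappa)^j(16\kappa)^{2j}n^{j/2}.$$
By Cauchy–Schwarz and Lemma 3.1 b),
$$\|\psi_j\|^2=\Psi(\psi_j)\le\|\psi_j\|\,(64\kappa^{3/2}n^{1/4})^j\le\|\psi_j\|\,\kappa^{37j}.\qquad\square$$

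## 4 Bounds for Rectangles

Put $q=\kappa^2$ and fix a number $h$ with $0<h\le(\kappa\log\kappa)/3$. We keep the notation $I,\alpha,V'$. The first lemma concerns sets of cuts.

**Lemma 4.1:**

*Let $g$ be the indicator of a subset of $Y_\alpha$ of density $\beta$. For $j\le4\kappa$, the coefficient vector $c$ of $g_j$ satisfies $|c|\le4(2\kappa)^j(\beta+2^{-q})$.*

**Proof:**

On the full cube, a polynomial $f$ of degree $j$ satisfies $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ (O'Donnell (2014), Theorem 9.21). By (3.2), the $q$-norm of $g_j$ on $Y_\alpha$ is therefore at most $2\kappa^j|c|$. Lemma 3.1 b) and Hölder's inequality give
$$2^{-j}|c|^2\le\|g_j\|^2=\langle g,g_j\rangle\le\beta^{1-1/q}\cdot2\kappa^j|c|.$$
Finally, $\beta^{1-1/q}\le2\max(\beta,2^{-q})$. □

The second lemma concerns sets of flows. Call $\mathcal A\subseteq\Gamma_I$ *spread* if $|\mathcal A|\ge2^{-h}|\Gamma_I|$ and
$$\Pr_{\tau\in\mathcal A}[\tau|_T=\omega]\le\kappa^{|T|}\Pr_{\tau\in\Gamma_I}[\tau|_T=\omega]$$
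for all $T\subseteq V'$ and all maps $\omega$ on $T$.

**Lemma 4.2:**

*Let $\mathcal A$ be spread. Let $c$ be the coefficient vector of a homogeneous harmonic polynomial of degree $j$, where $1\le j\le3\kappa$. Fix a shape with $j$ positions, and obtain $T$ by choosing its stars uniformly. Then*
$$\mathbb E_T\big|\mathbb E_{\tau\in\mathcal A}\,c(\tau T)\big|\le2\,(5\kappa^{-4})^j\,n^{-j/2}\,|c|.$$

**Proof:**

Let the shape have $t$ entries, so that $t\ge j/3$. Put $s=\kappa^{64}$. We can generate $T$ by first choosing $t$ disjoint random lists of $s$ stars of the prescribed levels, and then choosing one star from each list. It suffices to prove the bound for fixed lists.

*Passing to a product space.* Let $W$ be the set of the $js$ nodes that can occur in $T$. Let $\Omega$ be the space of all class-preserving maps $W\to V'$, with the uniform product measure. Since $|W|^2\le9\kappa^{130}$, such a map is injective with probability at least $1/2$.

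Let $f$ be the density on $\Omega$ of $\tau|_W$ for uniform $\tau\in\mathcal A$. As $\mathcal A$ is spread, $f\le2^{h+1}\le2^q$, and the marginal density on any $S\subseteq W$ is at most $2\kappa^{|S|}$.

Let $\mathbb E_v$ average over coordinate $v$, and consider the orthogonal projection
$$\Pi_T=\prod_{v\in T}(1-\mathbb E_v)\prod_{v\in W\setminus T}\mathbb E_v .$$
Expanding the first product gives
$$\|\Pi_Tf\|_\infty\le2(2\kappa)^j. \tag{4.1}$$

Define $\tilde c_T(\omega)=c(\omega(T))$ if $\omega$ is injective on $T$, and $\tilde c_T(\omega)=0$ otherwise. By (3.3), $\Pi_T\tilde c_T=\tilde c_T$. Also $\|\tilde c_T\|_2^2\le j!\,(2/n)^j|c|^2$. Therefore
$$\big|\mathbb E_{\tau\in\mathcal A}c(\tau T)\big|=|\langle\Pi_Tf,\tilde c_T\rangle|\le\|\Pi_Tf\|_2\,(6\kappa/n)^{j/2}|c|. \tag{4.2}$$

*Averaging over $T$.* Put $\varphi_T=\Pi_T\operatorname{sign}(\Pi_Tf)$ and $\varphi=\mathbb E_T\varphi_T$. Then $|\varphi_T|\le2^j$ and $\langle f,\varphi_T\rangle=\|\Pi_Tf\|_1$.

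A product $\varphi_{T_1}\cdots\varphi_{T_q}$ has mean zero if some star is chosen exactly once. In one list, the probability that no star occurs exactly once among $q$ independent choices is at most
$$s^{q/2}q^q/s^q=\kappa^{-30q},$$
because at most $q/2$ different stars can then occur. The choices in different lists are independent, and $q$ is even. Hence $\|\varphi\|_q\le2^j\kappa^{-30t}\le2^j\kappa^{-10j}$.

Since $f$ is a density bounded by $2^q$,
$$\mathbb E_T\|\Pi_Tf\|_1=\langle f,\varphi\rangle\le\langle f,\varphi^q\rangle^{1/q}\le2\cdot2^j\kappa^{-10j}.$$
With (4.1) this yields $\mathbb E_T\|\Pi_Tf\|_2^2\le4(4\kappa^{-9})^j$. Average (4.2) over $T$, apply Cauchy–Schwarz and use $\sqrt{24}\le5$. □

We can now treat arbitrary rectangles.

**Theorem 4.3:**

*Let $Z=2^{6h/\log\kappa}$, and let $\sigma\in\Gamma$ and $z\in Y$ be independent and uniform. For all $\mathcal A\subseteq\Gamma$ and $\mathcal B\subseteq Y$,*
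$$\mathbb E\Big[\Big(\psi(z\circ\sigma)+\frac ZU\Big)1_{\mathcal A}(\sigma)1_{\mathcal B}(z)\Big]\ge-2^{1-h/2}.$$

**Proof:**

Write $\mu$ for the uniform measures.

*(1) Decomposition.* Let $\mathcal A'$ be the part of $\mathcal A$ not yet removed. While $\mu(\mathcal A')\ge2^{-h}$, choose an inclusion-maximal set $I$ of stars for which some injective class-preserving map $\omega$ on their nodes satisfies
$$\Pr_{\sigma\in\mathcal A'}[\sigma\text{ extends }\omega]\ge\kappa^{|I|}\Pr_{\sigma\in\Gamma}[\sigma\text{ extends }\omega].$$
The empty set satisfies this condition, so $I$ exists. Remove all extensions of $\omega$ from $\mathcal A'$ as one piece.

The piece has density at least $2^{-h}\kappa^{|I|}$ in a coset $\sigma_0\Gamma_I$. Hence
$$i:=|I|\le h/\log\kappa\le\kappa/3.$$
By maximality, an assignment to $t$ further stars is at most $\kappa^t$ times as likely in the piece as in the coset. The translate of the piece by $\sigma_0^{-1}$ is therefore spread.

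*(2) The remainder.* The final set $\mathcal A'$ has measure less than $2^{-h}$. Lemmas 3.1 a) and 3.3 give $\|\psi_{\mathbf j}\|^2\le\dim H_{\mathbf j}$ for all $\mathbf j$. By Cauchy–Schwarz and (3.4),
$$\big|\mathbb E[\psi(z\circ\sigma)1_{\mathcal A'}(\sigma)1_{\mathcal B}(z)]\big|\le2^{-h/2}. \tag{4.3}$$

*(3) One piece.* Replacing $z$ by $z\circ\sigma_0$, we may assume that the piece is a spread set $\mathcal C\subseteq\Gamma_I$. Split $\mathcal B$ into at most $8^i$ sets $\mathcal B_\alpha$ according to the signs $\alpha$ on $I$. Let $g$ be the indicator of $\mathcal B_\alpha$ on $Y_\alpha$, and let $\beta$ be its mean. Then
$$\mathbb E[\psi(z\circ\sigma)1_{\mathcal C}(\sigma)1_{\mathcal B_\alpha}(z)]=\mu(\mathcal C)\,\Theta_\alpha,\qquad \Theta_\alpha:=\mathbb E_{\tau\in\mathcal C}\langle\psi,1_\alpha g^\tau\rangle .$$

First consider the components of $g$ of degree greater than $3\kappa$. The restriction $\psi|_{Y_\alpha}$ has degree at most $4\kappa$, and $p_\alpha\|\psi|_{Y_\alpha}\|\le\|\psi\|$. By Cauchy–Schwarz, (3.4) and Lemma 3.1 a), their contribution to $\Theta_\alpha$ has absolute value at most
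$$2^{h/2}\,\|\psi\|\,\kappa^{-207\kappa}\le\kappa^{-58\kappa}. \tag{4.4}$$

For $j\le3\kappa$, the polynomial $1_\alpha g_j^\tau$ has degree at most $3i+j\le4\kappa$. Let $c_j$ be the coefficient vector of $g_j$. By Lemma 3.3 and (3.6), these components contribute exactly $\Psi(1_\alpha)(\beta+\xi)$, where
$$\xi=\sum_{j=1}^{3\kappa}\ \sum_{|T|=j}\Psi_\alpha(\chi_T)\,\mathbb E_{\tau\in\mathcal C}\,c_j(\tau T).$$
Sum by shapes and apply Lemmas 3.2 c), 4.2 and 4.1. The powers of $n$ combine to $n^{t-t_1/2-j/2}$, which is at most 1 by (3.7). Thus
$$\begin{aligned}|\xi|&\le\sum_{j\ge1}(8\kappa)^j(12\kappa)^j\cdot2(5\kappa^{-4})^j\cdot4(2\kappa)^j(\beta+2^{-q})\\&=8(\beta+2^{-q})\sum_{j\ge1}(960/\kappa)^j\ \le\ \beta+2^{-q}.\end{aligned}$$
So $\beta+\xi$ lies in $[-2^{-q},\,2\beta+2^{-q}]$. Lemma 3.2 b) and (4.4) now give
$$\Theta_\alpha\ge-2\varepsilon\,2^i\beta-2^{i-q}-\kappa^{-58\kappa}.$$

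*(4) Summation.* By (3.2), $\beta\le27^i\mu(\mathcal B_\alpha)$. Moreover $2\varepsilon=1/U$ and $54^i\le Z$. Since $2^{-h/2}\ge\kappa^{-\kappa/6}$,
$$\sum_\alpha\Theta_\alpha\ge-\frac ZU\mu(\mathcal B)-8^i\big(2^{i-q}+\kappa^{-58\kappa}\big)\ge-\frac ZU\mu(\mathcal B)-2^{-h/2}.$$
Multiply by $\mu(\mathcal C)$, sum over the pieces and use (4.3). □

## 5 The Lower Bound for Network Flows

It remains to pass from rectangles to relaxations. We use the factorization argument of Yannakakis (1991).

**Proof of Theorem 1.3:**

Put
$$\theta=\min_{z\in Y}\ \inf_{\eta\in R}\sum_{e\in F_z}\eta_e,\qquad h=2\log\big((N+1)U\big),\qquad Z=2^{6h/\log\kappa}.$$
Every flow uses an arc of each $F_z$, so it suffices to show $\theta\le7n\kappa Z/U$.

We may assume $\theta>0$. By (3.1), $\theta\le2n\kappa$. If $h>(\kappa\log\kappa)/3$, then $Z>U$ and we are done. Otherwise Theorem 4.3 applies.

Consider the matrix
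$$M(\sigma,z)=\ell(z\circ\sigma)-\theta\in[0,2n\kappa].$$
Its entry is the slack of the support vector of $x^\sigma$ in the inequality $\sum_{e\in F_z}\eta_e\ge\theta$, which is valid for $R$. Choose a preimage of each support vector in the polyhedron defining $R$. By Farkas' lemma, the slack of each valid inequality is a nonnegative combination of the $N$ defining slacks and the constant 1. Hence
$$M(\sigma,z)=2n\kappa\sum_{r=0}^Nf_r(\sigma)g_r(z)$$
with nonnegative functions $f_r,g_r$. Each product is at most 1, so after rescaling both factors take values in $[0,1]$.

Each product is an average of indicators of rectangles:
$$f_r(\sigma)g_r(z)=\int_0^1\!\!\int_0^1 1[f_r(\sigma)>s]\;1[g_r(z)>t]\,ds\,dt .$$
Theorem 4.3 therefore gives
$$\mathbb E\Big[\Big(\psi(z\circ\sigma)+\frac ZU\Big)M(\sigma,z)\Big]\ge-2n\kappa(N+1)2^{1-h/2}=-\frac{4n\kappa}U. \tag{5.1}$$

For each $\sigma$, the vector $z\circ\sigma$ is uniform on $Y$. By Lemmas 3.3 and 3.2 a),
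$$\mathbb E[\psi(z\circ\sigma)M(\sigma,z)]=\Psi(\ell)-\theta=\frac1U-\theta .$$
The left side of (5.1) is thus at most $1/U-\theta+2n\kappa Z/U$. Consequently
$$\theta\le\frac{1+4n\kappa+2n\kappa Z}{U}\le\frac{7n\kappa Z}{U}.\qquad\square$$

This also completes the proof of Theorem 1.2. On $G_\kappa$, no $(N,1)$-representation is smaller than the encoding (1.1) by more than a factor $U^{o(1)}$.

## 6 Literature

Bazzi, A., Fiorini, S., Huang, S. and Svensson, O.: "Small Extended Formulation for Knapsack Cover Inequalities from Monotone Circuits", Proc. SODA (2017).

Braun, G. and Pokutta, S.: "The Matching Polytope Does Not Admit Fully-Polynomial Size Relaxation Schemes", Proc. SODA (2015).

Chan, S.O., Lee, J.R., Raghavendra, P. and Steurer, D.: "Approximate Constraint Satisfaction Requires Large LP Relaxations", Journal of the ACM 63 (2016).

Filmus, Y., Kindler, G., Lifshitz, N. and Minzer, D.: "Hypercontractivity on the Symmetric Group", Forum of Mathematics, Sigma 12 (2024).

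Filmus, Y. and Mossel, E.: "Harmonicity and Invariance on Slices of the Boolean Cube", Probability Theory and Related Fields 175 (2019).

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R.: "Exponential Separation for One-Way Quantum Communication Complexity, with Applications to Cryptography", SIAM Journal on Computing 38 (2008).

Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R. and Tao, R.: "Separations in Proof Complexity and TFNP", Proc. FOCS (2022).

Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D.: "Rectangles Are Nonnegative Juntas", SIAM Journal on Computing 45 (2016).

Grigoriev, D.: "Complexity of Positivstellensatz Proofs for the Knapsack", Computational Complexity 10 (2001).

Grochow, J.A.: "Monotone Projection Lower Bounds from Extended Formulation Lower Bounds", Theory of Computing 13 (2017).

Gusfield, D.: "Sensitivity Analysis for Combinatorial Optimization", Ph.D. thesis, University of California, Berkeley (1980).

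Hamacher, H.W. and Hüsselmann, C.: "Ranking Approach to Max-Ordering Combinatorial Optimization and Network Flows", Preprint 246, Fachbereich Mathematik, Universität Kaiserslautern (1993).

Hrubeš, P.: "On ε-Sensitive Monotone Computations", Computational Complexity 29 (2020).

Hrubeš, P. and Yehudayoff, A.: "Shadows of Newton Polytopes", Proc. CCC (2021).

James, G.D.: "The Representation Theory of the Symmetric Groups", Lecture Notes in Mathematics 682, Springer (1978).

Kothari, P.K., Meka, R. and Raghavendra, P.: "Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs", Proc. STOC (2017).

Murty, K.G.: "An Algorithm for Ranking All the Assignments in Order of Increasing Cost", Operations Research 16 (1968).

O'Donnell, R.: "Analysis of Boolean Functions", Cambridge University Press (2014).

Rothvoss, T.: "The Matching Polytope Has Exponential Extension Complexity", Journal of the ACM 64 (2017).

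Ruhe, G.: "Complexity Results for Multicriterial and Parametric Network Flows Using a Pathological Graph of Zadeh", Zeitschrift für Operations Research 32 (1988).

Yannakakis, M.: "Expressing Combinatorial Optimization Problems by Linear Programs", Journal of Computer and System Sciences 43 (1991).

Zadeh, N.: "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms", Mathematical Programming 5 (1973).
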